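# The Price of Koopman Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman methods forecast nonlinear systems with linear time-invariant (LTI) predictors, whose forecasts are sums of exponentials. These predictors are universal, but universality does not say how much accuracy is lost by insisting on exponentials. We determine this loss by comparison with the best rank-$n$ predictor whose time dependence is arbitrary. For every system on a compact forward-invariant set and every continuous output, an LTI predictor of rank $O(n\log n)$ comes within a factor $O(\sqrt n)$ of that benchmark, uniformly over initial conditions. No larger rank budget improves this factor, even for $\dot x=-x$. For trajectories of $H$ samples and ranks $n\log^2(2n)\lesssim D\lesssim H$, the sharp factor is
$$\sqrt{\min\Big\{n,\ \frac{\log(H/n)}{\log(D/n)}\Big\}}.$$
All constants are absolute. No smoothness, invariant measure or spectral assumption is needed.

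## 1 Introduction

Many reduced models of a dynamical system forecast an output in the separated form
$$y_x(t)\approx\sum_{j=1}^n v_j(t)\,g_j(x),\tag{1}$$
where $x$ is the initial condition. Koopman operator theory prescribes the time courses:
$$y_x(t)\approx\sum_{j=1}^D \mathrm e^{\lambda_jt}\phi_j(x).\tag{2}$$
The restriction is useful because (2) is the output of a linear state-space model, to which linear control and estimation apply.

Koopman Kernel Regression (KKR), due to Bevanda et al. [1], fixes the eigenvalues $\lambda_j$, builds Koopman invariance into the hypothesis space, and minimizes the error over an entire forecasting interval. Invariance thereby becomes a constraint on an ordinary trajectory-fitting problem, and dropping it turns (2) into (1). This raises a question: *if the trajectories admit a good rank-$n$ model (1), how good is the best invariant model (2)?*

We show that the loss is bounded in terms of $n$ alone, and we find its exact order. The loss comes from transients that act on many time scales. The main tool is an inequality showing that, until the residual reaches this level, one more eigenvalue always removes a fraction of order $1/n$ of its energy.

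Section 2 poses the problem and reviews earlier work. Section 3 constructs the eigenvalues, Section 4 states the guarantees, and Section 5 gives the extremal system. All proofs are in the supplementary material.

**Notation.** Scalars are complex, $\mathbb D$ is the open unit disk, and $c,C>0$ are absolute constants that may change between occurrences. The left shift is $(S^sy)(t)=y(t+s)$. We regard $\mathbb C^H$ as the sequences in $\ell^2=\ell^2(\mathbb N_0)$ supported in $[0,H)$. A subscript on a norm or distance gives the time window. For an operator $G$ we write $G[y]=\langle Gy,y\rangle$. For a nonzero polynomial $b$, let $E_b=\ker b(S)$ in discrete time and $E_b=\ker b(d/dt)$ in continuous time.

## 2 Problem Statement and Related Work

### 2.1 Problem Statement

Let $F^t$ be a continuous semiflow, in continuous or discrete time, on a compact set $\mathbb X$. Let $q\in C(\mathbb X)$ and $y_x(t)=q(F^tx)$. As in [1], errors are measured in $L^2[0,T]$, or in $\ell^2$ over the samples $0,\dots,H-1$. Define
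$$d_n=\inf_{v_j,\,g_j}\ \sup_{x\in\mathbb X}\Big\|y_x-\sum_{j=1}^n g_j(x)v_j\Big\|,\qquad 
e_D=\inf_{\mathbf A,\mathbf c,\mathbf g}\ \sup_{x\in\mathbb X}\big\|y_x-\mathbf c^\top \mathrm e^{\mathbf At}\mathbf g(x)\big\|.$$
Here $\mathbf A\in\mathbb C^{D\times D}$, $\mathbf g$ is continuous, and $\mathbf A^t$ replaces $\mathrm e^{\mathbf At}$ in discrete time. Thus $d_n$ is the Kolmogorov width of the set of trajectories. The Cayley–Hamilton theorem and companion realizations give
$$e_D=\inf_{\deg b\le D}\ \sup_{x\in\mathbb X}\operatorname{dist}(y_x,E_b).\tag{3}$$

Perturbing the roots of $b$ shows that diagonal predictors (2) give the same infimum. On a non-recurrent set of initial conditions, the coefficients $\phi_j$ extend along the flow to Koopman eigenfunctions [1, 2]. Every rank-$D$ KKR predictor has uniform error at least $e_D$, whatever its kernel, eigenvalues or training data.

**Definition 1 (Price of invariance).** $\Pi(n,D)$ is the least constant such that $e_D\le\Pi(n,D)\,d_n$ for all continuous-time systems, outputs and horizons. $\Pi_H(n,D)$ is the corresponding constant in discrete time with $H$ samples.

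The only structure we use is that the set of trajectories is bounded and closed under left shifts. Without shift invariance there is nothing to compare, since any single trajectory has rank one.

### 2.2 Related Work

**Rank of Koopman predictors.** The universality results of [1, 2] give no bound on the rank. Later work bounds the error of a given dictionary [3], or derives scaling laws from an assumed approximation rate [4]. Hauser and Hölz [5] prove entropy-based lower bounds on the dimension for measure-preserving systems. We instead isolate the part of the error that is caused by time invariance.

**Structured low-rank approximation.** Adamyan–Arov–Krein theory [6, 7] shows that exponentials are optimal for shift-invariant *ellipsoids* on an infinite horizon; see [8] for the formulation through widths. Kapralov et al. [9] obtain near-optimal structured approximations of positive semidefinite Toeplitz matrices, which corresponds to stationary data. The trajectories of a dissipative system need be neither an ellipsoid nor stationary, and our lower bound shows that the conclusion then changes. Lemma 1 is a finite-window form of the classical indefinite-metric argument used in [7].

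**Approximately finite-dimensional orbits.** The case $d_n=0$ is the theorem of Kronecker and Levi-Civita. The closest predecessor of our question is Shulman's work [10, 11] on stability of the Levi-Civita equation, which relates widths of orbits of amenable groups to distances from invariant subspaces. To our knowledge, the sharp dependence on $n$, $D$ and $H$ for one-sided shifts has not been determined before.

**Rational approximation.** Our greedy rule is the adaptive Fourier decomposition of Qian and Wang [12], applied to an ensemble. Its width-based linear rate is new here. The use of Borsuk's theorem with Blaschke products goes back to Fisher and Micchelli [13]. That a single delay resists rational approximation is quantified in [14], and our example stacks delays on many scales. The proof of Proposition 1 was suggested by the equal-mass test functions of [15] and the determinant comparisons of [16].

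## 3 Selecting Eigenvalues

We work in discrete time and pass to the limit in Section 4.

### 3.1 Reduction to Transients

The first lemma converts a quadratic form that decreases along trajectories into a set of eigenvalues.

**Lemma 1 (Invariant ellipsoids).** *Let $G\succeq0$ be a bounded operator on $\ell^2$ with $G[Sy]\le G[y]$. Suppose that $G[y]\ge\|S^sy\|^2_{[0,N)}$ on a closed subspace of codimension at most $k$. Then there is a monic $b$, with $\deg b\le\min\{k,N\}$ and roots in $\overline{\mathbb D}$, such that*
$$\operatorname{dist}_{[0,N)}(S^sy,E_b)^2\le G[y]\qquad\text{for all }y\in\ell^2.$$

We use it to remove the persistent part of the dynamics. What remains has the following form.

**Definition 2.** An *$(n,\varepsilon)$-family* is a bounded set $\mathcal Z\subset\mathbb C^H$ for which some subspace $V\subset\mathbb C^H$ of dimension at most $n$ satisfies $\operatorname{dist}(S^sy,V)\le\varepsilon$ for all $y\in\mathcal Z$ and $s\ge0$.

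**Lemma 2 (Transient part).** *Let $\varepsilon>d_n$ and $\tilde y_x(t)=\mathrm e^{-t/H}y_x(t)$. There are a monic $b$, of degree at most $40n$ with roots in $\overline{\mathbb D}$, and elements $f_x\in E_b$ such that*

1. *$\|\tilde y_x-f_x\|_{[H,2H)}\le2\varepsilon$ for every $x$;*
2. *the sequences $(\tilde y_x-f_x)\mathbf 1_{[0,H)}$ form a $(41n,3\varepsilon)$-family.*

**Remark 1.** If $F$ maps $\mathbb X$ onto itself, every trajectory is the $H$-step shift of another. Part 1 then gives $e_{40n}\le2\mathrm e^2d_n$. An unbounded price therefore requires transients.

### 3.2 A Coarse Spectrum

Let $b=\prod_j(z-\mu_j)$ with $\mu_j\in\mathbb D$, and let $B=\prod_j\frac{z-\mu_j}{1-\bar\mu_jz}$ be the associated Blaschke product. We allow a unimodular constant factor in $B$. Then
$$\operatorname{dist}_{\ell^2}(y,E_b)=\|B(S)y\|.\tag{4}$$
The contraction $B(S)$ commutes with $S$ and preserves $\mathbb C^H$. Hence it maps $(n,\varepsilon)$-families to $(n,\varepsilon)$-families, and eigenvalues can be chosen in stages. The first stage removes all dependence on the size of the output.

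**Lemma 3 (Coarse spectrum).** *For every $(n,\varepsilon)$-family $\mathcal Z$ there is a Blaschke product $B$ of degree at most $n$ with $\sup_{y\in\mathcal Z}\|B(S)y\|\le30n^2\varepsilon$.*

### 3.3 Greedy Refinement

For a random sequence $y$, define its energy and the largest energy that one eigenvalue can capture:
$$\mathcal E=\mathbb E\|y\|^2,\qquad \gamma=\max_{\mu\in\mathbb D}\ (1-|\mu|^2)\,\mathbb E\Big|\sum_t\bar\mu^t y(t)\Big|^2 .$$
The inner sum is a discounted version of the invariance transform of [1]. The next inequality is the core of the paper.

**Proposition 1 (Gain of one eigenvalue).** *Let $y$ be a random element of an $(n,\varepsilon)$-family, and let $M\ge2$ and $K\ge1$ be integers with $nM^K\ge H$. For an absolute constant $C_0\ge1$,*
$$\mathcal E\le C_0\min\{n,K\}\,\varepsilon^2+C_0\,nM^2\gamma .$$

The greedy rule picks a maximizer $\mu$, replaces $y$ by $(S-\mu)(1-\bar\mu S)^{-1}y$, and repeats.

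**Corollary 1 (Linear convergence).** *After $j$ greedy steps, the energy satisfies*
$$\mathcal E_j\le C_0\min\{n,K\}\,\varepsilon^2+\mathrm e^{-j/(C_0nM^2)}\,\mathcal E_0 .$$

The rule requires no knowledge of $n$, $\varepsilon$ or $V$.

## 4 Approximation Guarantees

Corollary 1 holds for every distribution of initial conditions. A minimax argument and a second use of Lemma 1 yield one spectrum that serves all initial conditions.

**Theorem 1 (Sampled trajectories).** *Let $L=\min\{n,\log(H/n)/\log(D/n)\}$.*

1. *If $M\ge2$ and $K\ge1$ are integers with $nM^K\ge H$, and $D\ge CnM^2\log(2n)$, then $\Pi_H(n,D)\le C\sqrt{\min\{n,K\}}$. Eigenvalues of modulus at most $\mathrm e^{1/H}$ suffice.*
2. *If $Cn\log^2(2n)\le D\le H$, then $\Pi_H(n,D)\le C\sqrt L$.*
3. *If $2n\le D\le cH$, then $\Pi_H(n,D)\ge c\sqrt L$.*

In the range of part 3, guaranteeing a factor $\kappa<c\sqrt n$ therefore requires rank at least $n(H/n)^{c/\kappa^2}$. This is a power of the number of samples.

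**Theorem 2 (Continuous time).** *For all $n\ge1$ and $D\ge Cn\log(2n)$,*
$$c\sqrt n\le\Pi(n,D)\le C\sqrt n .$$
*Eigenvalues with real part at most $1/T$ suffice for the upper bound. The lower bound holds for every $D$, already for $\dot x=-x$ on $[0,1]$ with a $C^\infty$ output depending on $n$ and $D$.*

Any estimate for unconstrained models now transfers to LTI predictors. For example, $d_n=O(n^{-\alpha})$ with $\alpha>1/2$ implies $e_D=O\big((D/\log D)^{1/2-\alpha}\big)$.

## 5 An Extremal System

Let $R$ be a positive multiple of $1200$. Consider $K$ pulses of unit energy,
$$y=\sum_{k=1}^Kh_k,\qquad h_k=w_k^{-1/2}\,\mathbf 1_{[R^k,\,R^k+w_k)},\qquad w_k=R^{k-1}.$$
A shift erases the early pulses and barely changes the late ones, so at most two pulses are misplaced. An unconstrained model can switch the pulses off one by one. An LTI predictor must instead synthesize each narrow pulse from exponentials.

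For an integer $m\ge1$, let $y^\sharp(mt)=y(t)$, with $y^\sharp=0$ off the multiples of $m$.

**Proposition 2 (Pulse train).**

1. *All shifts of $y^\sharp$ lie within distance $4$ of one space of dimension at most $mK$.*
2. *If $H\ge4mR^K$ and $\deg b\le KmR/24$, then $\operatorname{dist}_{[0,H)}(y^\sharp,E_b)\ge c\sqrt K$.*

*For $m=1$, both statements also hold for $y$ in continuous time.*

## 6 Conclusion

In the worst case, Koopman invariance costs a factor of order $\sqrt n$ relative to the best rank-$n$ model. With finitely many samples, additional rank lowers this price, but only logarithmically.

We have not determined whether rank $O(n)$ already achieves the factor $O(\sqrt n)$. The logarithm in our rank comes from reducing the error of Lemma 3 by greedy steps. The results concern approximation of scalar outputs, and the uniform construction is an existence proof. Learning such a spectrum efficiently from finitely many trajectories remains open.

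---

# Supplementary Material

Appendix A lists the classical facts we use; see [17, Chapters I–II] for the function theory. Appendix B contains the proofs.

## A Shifts and Blaschke Products

**(F1)** Let $\mathcal P_N$ be the polynomials of degree less than $N$, with the $\ell^2$ norm of the coefficients, and put $[u,y]=\sum_tu_t\,y(t)$. Then $[uv,y]=[u,v(S)y]$. If $\deg b\le N$, the annihilator of $E_b$ in $\mathcal P_N$ consists of the multiples of $b$. Therefore
$$\operatorname{dist}_{[0,N)}(y,E_b)=\sup\{|[u,y]|:\ u\in\mathcal P_N,\ b\mid u,\ \|u\|\le1\}.$$
The space $E_b|_{[0,N)}$ depends continuously on the monic polynomial $b$ of a given degree.

**(F2)** For $p$ bounded and analytic in $\mathbb D$, we have $\|p(S)\|\le\|p\|_\infty$ on $\ell^2$. For a finite Blaschke product, $B(S)^*B(S)$ is the orthogonal projection onto $E_b^\perp$, which gives (4).

**(F3)** Hardy's inequality $\sum_{k\ge1}|p_k|\le\pi\|p'\|_{L^1}$ and the identity $\|B'\|_{L^1}=\deg B$ show that a Blaschke product of degree at most $n$ has $\sum_k|B_k|\le1+\pi n\le5n$. We also use Hardy's inequality for averages, $\sum_k|(a_1+\dots+a_k)/k|^2\le4\sum_k|a_k|^2$.

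**(F4)** By the Schur–Nevanlinna algorithm, if $\|p\|_\infty\le1$, some Blaschke product of degree at most $n$ agrees with $p$ at any $n$ prescribed points of $\mathbb D$, counted with multiplicity.

**(F5)** Any $n$ linear functionals of finitely many Taylor coefficients vanish simultaneously on some Blaschke product of degree at most $n$. To see this, divide each $p$ in the unit sphere of $\mathcal P_{n+1}$ by its outer factor, normalized to be positive at $0$. This map is odd and continuous for locally uniform convergence, so the Borsuk–Ulam theorem applies (cf. [13]).

## B Proofs of Theoretical Results

### Proof of Lemma 1

If $k\ge N$, take $b=z^N$. Otherwise fix $\eta>0$ and define on $\mathcal P_N$ the Hermitian form
$$\Gamma(u)=\sup\big\{|[u,S^sy]|^2:\ G[y]+\eta\|y\|^2\le1\big\}.$$
Its eigenvalues are the squared singular values of $y\mapsto S^sy|_{[0,N)}$, where the domain carries the norm defined by $G+\eta$. So at most $k$ of them exceed $1$. The constraint set is $S$-invariant, so $\Gamma(zu)\le\Gamma(u)$ for $u\in\mathcal P_{N-1}$.

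Choose $\eta'\in(0,\eta]$ so that
$$\mathcal B(u)=\sum_{t<N}\big(1+\eta'(t+1)\big)|u_t|^2-\Gamma(u)$$
is nondegenerate. This form has at most $k$ negative eigenvalues, and $\mathcal B(zu)>\mathcal B(u)$ for $0\ne u\in\mathcal P_{N-1}$.

On $\mathcal P_N\times\mathcal P_N$, the form $\mathcal B(v)-\mathcal B(u)$ has signature $(N,N)$. It is positive definite on $\{(u,zu):u\in\mathcal P_{N-1}\}$. Adjoin a vector $(u',v')$ to obtain a positive definite subspace of dimension $N$. Since positive definiteness is an open condition, we may assume $u'\notin\mathcal P_{N-1}$. The subspace is then the graph of an operator $Z$ with
$$\mathcal B(Zu)>\mathcal B(u)\qquad(u\ne0).$$
By construction, $Z$ is multiplication by $z$ modulo the monic polynomial $\chi=z^N-Z(z^{N-1})$.

The strict inequality excludes unimodular eigenvalues. Factor $\chi=b\,b_+$, with the roots of $b$ inside the unit circle and those of $b_+$ outside.

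- For $0\ne u\in\ker b(Z)$ we have $\mathcal B(u)<\lim_j\mathcal B(Z^ju)=0$. Hence $\deg b\le k$.
- For $u\in\ker b_+(Z)$ we have $\mathcal B(u)\ge\lim_j\mathcal B(Z^{-j}u)=0$. This kernel consists of the multiples of $b$ in $\mathcal P_N$.

By (F1), $\operatorname{dist}_{[0,N)}(S^sy,E_b)^2\le(1+N\eta)(G[y]+\eta\|y\|^2)$. Let $\eta\to0$ along a sequence on which $b$ has constant degree and converges. ∎

### Proof of Lemma 2

Take a space of dimension at most $n$ within $\varepsilon$ of all trajectories on $[0,H)$. Multiply it by $\mathrm e^{-t/H}$, call the result $V$, and let $P$ be the orthogonal projection onto $V$. Shift invariance gives $\operatorname{dist}_{[0,H)}(S^s\tilde y_x,V)\le\mathrm e^{-s/H}\varepsilon$. The form
$$G[y]=\frac2H\sum_{s\ge0}\operatorname{dist}_{[0,H)}(S^sy,V)^2$$
is bounded on $\ell^2$ and decreases under $S$. It satisfies $G[\tilde y_x]\le2\varepsilon^2/(1-\mathrm e^{-2})<3\varepsilon^2$.

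Keeping only the terms $s<2H$ gives $G\succeq\frac2H(W-\Sigma)$, where
$$\Sigma=\sum_{s<2H}S^{*s}PS^s,\qquad W=\operatorname{diag}(W_t),\quad W_t=\min\{t+1,\ H,\ 3H-1-t\},$$
both acting on $\mathbb C^{3H-1}$. We claim that
$$\|W^{-1/2}\Sigma W^{-1/2}\|_{\rm HS}^2\le10\|P\|_{\rm HS}^2\le10n.\tag{5}$$

Fix $0\le d<H$ and put $p_j=P_{j,j+d}$ for $0\le j<H-d$. The entry $\Sigma_{t,t+d}$ is the sum of the $p_j$ with $t-2H<j\le t$, and it has at most $\min\{W_t,W_{t+d}\}$ terms. Split $\sum_t|\Sigma_{t,t+d}|^2/(W_tW_{t+d})$ into three ranges.

- For $t<H-1-d$, the sums run over initial segments of $p$. They contribute at most $4\|p\|^2$ by (F3).
- For $t\ge2H$, they run over final segments and again contribute at most $4\|p\|^2$.
- For the at most $2H$ remaining values of $t$, one of $W_t,W_{t+d}$ equals $H$ and the other is at least $H-d$. By Cauchy–Schwarz they contribute at most $2\|p\|^2$.

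Summing over all diagonals, using Hermitian symmetry, proves (5).

Thus at most $40n$ eigenvalues of the matrix in (5) exceed $1/2$. On a subspace of codimension at most $40n$ we get $G[y]\ge W[y]/H\ge\|y\|^2_{[H,2H)}$. Lemma 1 with $s=N=H$ provides $b$ with $\operatorname{dist}_{[0,H)}(S^H\tilde y_x,E_b)\le\sqrt3\,\varepsilon$.

The trajectories are uniformly bounded, so we can move any zero roots of $b$ slightly while keeping this distance at most $2\varepsilon$. Then $S$ is invertible on $E_b$. Choose $f_x\in E_b$ so that $S^Hf_x$ is the best approximation of $S^H\tilde y_x$ on $[0,H)$. This proves part 1.

The sequences $z_x=(\tilde y_x-f_x)\mathbf 1_{[0,H)}$ depend linearly on $\tilde y_x|_{[0,2H)}$, so they form a bounded set. For $s\ge H$, $S^sz_x=0$. For $s<H$, part 1 shows that $S^sz_x$ is within $2\varepsilon$ of $S^s(\tilde y_x-f_x)|_{[0,H)}$. The latter is within $\varepsilon$ of $V+E_b|_{[0,H)}$, which has dimension at most $41n$. ∎

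### Proof of Lemma 3

Let $P$ be the orthogonal projection onto the space $V$ of Definition 2, and let $Q=\mathrm{Id}-P$. By (F3), every Blaschke product $B$ of degree at most $n$ satisfies
$$\|QB(S)y\|\le5n\varepsilon\qquad(y\in\mathcal Z).\tag{6}$$

Fix $y\in\mathcal Z$. By (F5) there is such a product $B_y$ with $PB_y(S)y=0$, so that $\|B_y(S)y\|\le5n\varepsilon$. Let $\|p\|_\infty\le1$. By (F4), $p=\tilde B+rB_y$, where $\tilde B$ is a Blaschke product of degree at most $n$ and $\|r\|_\infty\le2$. Hence
$$\|Qp(S)y\|\le15n\varepsilon\qquad(y\in\mathcal Z,\ \|p\|_\infty\le1).\tag{7}$$

Let $(v_j)$ be an orthonormal basis of $V$, and let $u_j\in\mathcal P_H$ satisfy $[u_j,\cdot]=\langle\cdot,v_j\rangle$. By the Fejér–Riesz theorem there is a polynomial $h$ without zeros in $\overline{\mathbb D}$ such that $|h|^2=1+\sum_j|u_j|^2$ on the circle. Thus $\|h\|_2^2\le n+1$ and $\|u_j/h\|_\infty\le1$.

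By (F5), choose $B$ of degree at most $n$ with $[Bh,v]=0$ for all $v\in V$. This choice does not depend on $y$. By (7),
$$|\langle B(S)y,v_j\rangle|=\big|[Bh,\,Q\,(u_j/h)(S)y]\big|\le15n\sqrt{n+1}\,\varepsilon .$$
Together with (6), this gives $\|B(S)y\|\le\big(5n+15n\sqrt{n(n+1)}\big)\varepsilon\le30n^2\varepsilon$. ∎

### Proof of Proposition 1

Assume $\mathcal E>0$, and keep $P,Q,v_j$ from the preceding proof. We enclose all one-pole filters in an ellipsoid of small volume. We then remove the spectral mass of $y$ arc by arc and charge each removal to that volume or to $\varepsilon$.

**Step 1: the spectral measure.** Identify $\ell^2(\mathbb Z)$ with $L^2(\partial\mathbb D)$ through $\hat y(\zeta)=\sum_ty(t)\zeta^{-t}$. Let $\sigma$ have density $\varrho=\mathbb E|\hat y|^2$ with respect to normalized arc length. Its total mass is $\mathcal E$. The density is a nonzero trigonometric polynomial, so it is positive almost everywhere.

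The polynomial $\xi\mapsto\sum_ty(t)\xi^t$, with values in $L^2$ of the probability space, has degree less than $H$. By the maximum principle, its maximal norm on $|\xi|=1$ is at most $\mathrm e$ times that on $|\xi|=\mathrm e^{-1/H}$. Therefore
$$\varrho\le\frac{\mathrm e^2\gamma}{1-\mathrm e^{-2/H}}\le9H\gamma.\tag{8}$$

For $\mu\in\mathbb D$ put
$$\varphi_\mu(\zeta)=\frac{1-|\mu|}{1-\bar\mu\zeta},\qquad\varepsilon_\mu^2=\mathbb E\|Q\varphi_\mu(S)y\|^2 .$$
The moduli of the Taylor coefficients of $\varphi_\mu$ sum to $1$, so $\varepsilon_\mu\le\varepsilon$. The two-sided sequence $\varphi_\mu\hat y$ equals $\varphi_\mu(S)y$ at times $t\ge0$. At time $-j<0$ it equals $(1-|\mu|)\bar\mu^j\sum_t\bar\mu^ty(t)$. Its expected energy at negative times is thus at most $\gamma$.

Define an operator $Y$ on $L^2(\sigma)$ by $Y[\psi]=\mathbb E\|P(\psi\hat y)\|^2$. Then $0\preceq Y\preceq\mathrm{Id}$ and $(\mathrm{Id}-Y)[\varphi_\mu]\le\varepsilon_\mu^2+\gamma$. Since $\langle\psi\hat y,\hat v_j\rangle=\langle\psi,\overline{\hat y}\,\hat v_j/\varrho\rangle_{L^2(\sigma)}$, we have
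$$\operatorname{tr}Y=\sum_j\mathbb E\int\frac{|\hat y|^2|\hat v_j|^2}{\varrho}\,\frac{|d\zeta|}{2\pi}\le n .$$
Let $V_0$ be spanned by the eigenvectors of $Y$ with eigenvalue above $1/2$. Then
$$\dim V_0\le2n,\qquad\operatorname{dist}_{L^2(\sigma)}(\varphi_\mu,V_0)^2\le2\varepsilon_\mu^2+2\gamma.\tag{9}$$

**Step 2: an ellipsoid of small volume.** Choose $J$ with $n\le2^J<2n$. For $0\le j\le J$, take nested partitions of the circle into $2^j$ arcs of equal $\sigma$-mass, and let $L_j$ be the corresponding step functions. Put $L_{-1}=0$ and $L_{J+1}=L_J+V_0$, so that $\dim L_{J+1}\le4n$.

We have $|\varphi_\mu|\le1$, and $\varphi_\mu$ traces a circle of diameter at most $1$ once. Its total variation is therefore at most $\pi$, which gives
$$\operatorname{dist}_{L^2(\sigma)}(\varphi_\mu,L_j)^2\le\pi^22^{-j}\mathcal E\qquad(-1\le j\le J).\tag{10}$$

Fix $\theta\in(0,1)$. Let $G$ act as $\theta\,4^{\,j-J-1}$ on $L_j\ominus L_{j-1}$ for $0\le j\le J+1$, and as the identity on $L_{J+1}^\perp$. By (9) and (10),
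$$G[\varphi_\mu]\le2\varepsilon_\mu^2+2\gamma+\theta\pi^2\mathcal E\sum_{j=0}^{J+1}4^{\,j-J-1}2^{1-j}\le\kappa_\mu:=2\varepsilon_\mu^2+2\gamma+\frac{20\theta\mathcal E}{n}.\tag{11}$$
Moreover,
$$\log\det G^{-1}\le4n\log\frac1\theta+\log4\sum_{j=0}^J2^j(J+1-j)\le4n\log\frac{16}\theta.\tag{12}$$
All determinants here are of finite-rank perturbations of the identity.

**Step 3: restriction to subsets.** For measurable $\Xi\subset\partial\mathbb D$, let $G_\Xi$ be the inverse of the compression of $G^{-1}$ to $L^2(\Xi,\sigma)$. Then $0\prec G_\Xi\preceq\mathrm{Id}$. Put $\Delta(\Xi)=\log\det G_\Xi^{-1}\ge0$.

Inequality (11) is equivalent to $|\langle\varphi_\mu,u\rangle|^2\le\kappa_\mu G^{-1}[u]$ for all $u$. Restricting $u$ to $L^2(\Xi,\sigma)$ shows that $f=\mathbf 1_\Xi\varphi_\mu$ satisfies $G_\Xi[f]\le\kappa_\mu$.

For $\Omega\subset\Xi$, let $\delta=\Delta(\Xi)-\Delta(\Xi\setminus\Omega)$, and let $G'$ be the compression of $G_\Xi$ to $L^2(\Omega,\sigma)$. The Schur complement formula gives $\delta=-\log\det G'\ge\|\mathrm{Id}-G'\|$. Hence $\|\mathbf 1_\Omega(\mathrm{Id}-G_\Xi)\|^2\le\delta$. Writing $f=(\mathrm{Id}-G_\Xi)f+G_\Xi f$ and using $\|G_\Xi f\|^2\le G_\Xi[f]$, we obtain
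$$\int_\Omega|\varphi_\mu|^2d\sigma\le2\delta\int_\Xi|\varphi_\mu|^2d\sigma+2\kappa_\mu.\tag{13}$$

**Step 4: filters on a grid.** Divide the circle into $N\ge2$ arcs of equal length. To the arc $I$ with midpoint $\zeta_I$ attach $\mu=\rho\zeta_I$, where $\rho=1-1/N$, and write $\varphi_I,\varepsilon_I,\kappa_I$ for the corresponding quantities. At angle $\alpha$ from $\zeta_I$,
$$|\varphi_I|^2=\big(1+4\rho N^2\sin^2(\alpha/2)\big)^{-1}.$$
This is at least $1/11$ on $I$, and at most $\frac12(2j-1)^{-2}$ on an arc $j\ge1$ steps away. Thus
$$\inf_I|\varphi_I|^2\ge\frac1{11},\qquad\sum_{I'}\sup_{I'}|\varphi_I|^2\le3.\tag{14}$$

Fix one midpoint $\zeta_0$, and put $X_l=\sum_{s\equiv l\ (\mathrm{mod}\ N)}(\rho\bar\zeta_0)^sQS^sy$ for $0\le l<N$. Then $\|X_l\|\le\varepsilon/(1-\mathrm e^{-1})$. The discrete Parseval identity gives
$$\sum_I\varepsilon_I^2=\frac1N\sum_l\mathbb E\|X_l\|^2\le3\varepsilon^2.\tag{15}$$

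**Step 5: removing the mass.** Let $a_0=88(2\gamma+20\theta\mathcal E/n)$ and fix a threshold $a\ge a_0$. Take nested grids with $2nM^k$ arcs at level $k$, for $0\le k\le K$. By (8), every arc at level $K$ has mass at most $a$.

Start with $\Xi=\partial\mathbb D$ and treat the levels $k=K-1,\dots,0$ in turn. While some arc of the current level has $\sigma(I\cap\Xi)>a$, choose one that maximizes $m=\sigma(I\cap\Xi)$, and delete $\Omega=I\cap\Xi$ from $\Xi$.

Each arc is chosen at most once. Each deletion has $m\le Ma$, because the $M$ subarcs at the previous level retain mass at most $a$ each. The mass left at the end is at most $2na$.

By (13), (14) and maximality, each deletion satisfies $m/11\le6\delta m+2\kappa_I$. The decrements $\delta$ are nonnegative and sum to at most $\Delta(\partial\mathbb D)$. So by (12), at most $528n\log(16/\theta)$ deletions have $\delta\ge1/132$. Every other deletion satisfies
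$$m\le44\kappa_I=88\varepsilon_I^2+a_0/2.\tag{16}$$

Put $\Lambda=2n+528nM\log(16/\theta)$. If $a=a_0$, then (16) and $m>a$ imply $m\le176\varepsilon_I^2$. Summing over the $K$ levels with (15) gives
$$\mathcal E\le528K\varepsilon^2+\Lambda a_0.\tag{17}$$
If instead $a=a_0+176\varepsilon^2$, then (16) is incompatible with $m>a$, and so
$$\mathcal E\le\Lambda(a_0+176\varepsilon^2).\tag{18}$$

Take $\theta=\theta_0/M^2$ with a small absolute constant $\theta_0$. Then $\Lambda\le CnM^2$ and $\Lambda a_0\le CnM^2\gamma+\mathcal E/2$. Now (17) gives $\mathcal E\le CK\varepsilon^2+CnM^2\gamma$. Inequality (18) does not involve $K$, so we may use it with $M=2$ and sufficiently many levels. This gives $\mathcal E\le Cn(\varepsilon^2+\gamma)$. The two bounds together prove the proposition. ∎

### Proof of Corollary 1

By (4), a greedy step lowers the energy by the current value of $\gamma$. The residual again lies in an $(n,\varepsilon)$-family. With $\mathcal E_*=C_0\min\{n,K\}\varepsilon^2$, Proposition 1 gives
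$$\mathcal E_{j+1}-\mathcal E_*\le\Big(1-\frac1{C_0nM^2}\Big)(\mathcal E_j-\mathcal E_*).$$
Iterating proves the claim. ∎

### Proof of Proposition 2

*Part 1.* The case $s=0$ is trivial, so let $R^j\le s<R^{j+1}$. For $k<j$ we have $S^sh_k=0$. The terms $k=j,j+1$ have norm at most $1$ each. For $k\ge j+2$,
$$\|S^sh_k-h_k\|=\sqrt{2s/w_k}\le\sqrt2\,R^{(j+2-k)/2},$$
and these errors sum to less than $2$. Hence $S^sy$ is within $4$ of $\operatorname{span}\{h_k\}$. Since $S^{ms+i}y^\sharp=S^i(S^sy)^\sharp$, the space $\operatorname{span}\{S^ih_k^\sharp:0\le i<m,\ 1\le k\le K\}$ serves for $y^\sharp$.

*Part 2.* We separate the pulses with the filters
$$\beta_k=(\mathrm{Id}-S^{w_k})\,\frac1{w_k}\sum_{0\le s<w_k}S^s .$$
The multiplier of $\beta_k$ at frequency $\alpha\in[-\pi,\pi]$ has modulus at most $\min\{w_k|\alpha|,\,2\pi/(w_k|\alpha|)\}$. The $w_k$ grow geometrically, so
$$\sum_k\|\beta_kr\|^2\le C_1\|r\|^2\qquad(r\in\ell^2)\tag{19}$$
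with an absolute constant $C_1$. The same holds for the filters $\beta_k^\sharp$ obtained by replacing $S$ with $S^m$.

The signal $g_k=\beta_kh_k$ is supported in $(R^k-2w_k,R^k+w_k)$. On $[R^k,R^k+w_k)$ it equals $w_k^{-1/2}\big(1-(t-R^k)/w_k\big)$, so $\|g_k\|^2\ge1/3$.

For $l>k$, the difference factor gives $\|\beta_kh_l\|\le\sqrt{2w_k/w_l}$. For $l<k$, Young's inequality gives $\|\beta_kh_l\|\le2\sqrt{w_l/w_k}$. Consequently $\|\beta_ky-g_k\|\le4R^{-1/2}$.

Let $f\in E_b$, $r=(y^\sharp-f)\mathbf 1_{[0,H)}$ and $U=[0,2mR^K)$. For $0\le s\le mR^K$, the signals $S^s\beta_k^\sharp(y^\sharp-f)$ and $S^s\beta_k^\sharp r$ agree on $U$. Also $S^s\beta_k^\sharp f\in E_b$. Therefore
$$\operatorname{dist}_U(S^sg_k^\sharp,E_b)^2\le2\|\beta_k^\sharp r\|^2+32/R.\tag{20}$$

For each $k$, take the shifts $s=3jmw_k+i$ with $0\le j<R/12$ and $0\le i<m$. This produces $N=KmR/12$ signals $S^sg_k^\sharp$ with disjoint supports in $U$, each of squared norm at least $1/3$. Their squared distances to a space of dimension at most $N/2$ sum to at least $N/6$. Summing (20) and using (19) yields
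$$K/6\le2C_1\|r\|^2+32K/R.$$
Since $R\ge1200$, we conclude that $\|r\|^2\ge K/(24C_1)$.

In continuous time with $m=1$, replace the sum in $\beta_k$ by an integral over $[0,w_k]$ and let $\alpha$ range over $\mathbb R$. Every estimate above is unchanged. ∎

### Proof of Theorem 1

*Part 1.* Fix $\varepsilon>d_n$. Let $b$ be given by Lemma 2, and let $\mathcal Z$ be the closure of the resulting $(41n,3\varepsilon)$-family. It is compact. Put $\mathcal E_*=9C_0\min\{41n,K\}\varepsilon^2$.

Apply Lemma 3 and then Corollary 1. There is a number $D_1\le CnM^2\log(2n)$ such that, for every probability measure on $\mathcal Z$, some Blaschke product $B$ of degree at most $D_1$ has $\mathbb E\|B(S)y\|^2\le2\mathcal E_*$.

Consider the convex hull in $C(\mathcal Z;\mathbb R)$ of the functions $y\mapsto\|B(S)y\|^2$ with $\deg B\le D_1$. It must meet the open convex set $\{f:\max f<3\mathcal E_*\}$. Otherwise, Hahn–Banach separation would give a probability measure under which all these functions have mean at least $3\mathcal E_*$. Hence there is a finite convex combination
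$$G=\sum_ip_i\,B_i(S)^*B_i(S)\qquad\text{with}\qquad\sup_{y\in\mathcal Z}G[y]\le3\mathcal E_*.$$

We have $G[Sy]\le G[y]$, because each $B_i(S)$ commutes with $S$. By (F2), $\mathrm{Id}-G$ is positive with trace at most $D_1$. Thus $2G[y]\ge\|y\|^2$ on a subspace of codimension at most $2D_1$. Lemma 1, applied to $2G$ with $s=0$ and $N=H$, gives $b'$ of degree at most $2D_1$ with $\operatorname{dist}_{[0,H)}(y,E_{b'})^2\le6\mathcal E_*$ on $\mathcal Z$.

Every $\tilde y_x$ is therefore within $\sqrt{6\mathcal E_*}$ of $E_{bb'}$ on $[0,H)$. Multiplication by $\mathrm e^{t/H}$ scales the roots by $\mathrm e^{1/H}$ and increases the error by a factor of at most $\mathrm e$. The total degree is at most $40n+2D_1$. Let $\varepsilon\downarrow d_n$.

*Part 2.* Apply part 1 with $M=\lfloor(D/n)^{1/4}\rfloor$ and $K=\lceil\log(H/n)/\log M\rceil$. Since $nM^2\log(2n)\le\sqrt{nD}\,\log(2n)$, the rank condition and $M\ge2$ hold when the constant in part 2 is large enough. Since $D\le H$, we have $K\le C\log(H/n)/\log(D/n)$.

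*Part 3.* Put
$$R=1200\lceil D/n\rceil,\qquad K=\min\Big\{n,\Big\lfloor\frac{\log(H/4n)}{\log R}\Big\rfloor\Big\},\qquad m=\lfloor n/K\rfloor .$$
For $2n\le D\le H/9600$ we have $K\ge1$ and $K\ge cL$. Moreover $n/2\le mK\le n$, $H\ge4mR^K$ and $D\le KmR/24$.

Take $\mathbb X=\{0,\dots,H\}$, $F(x)=\min\{x+1,H\}$ and $q=y^\sharp$. The trajectories are the shifts of $y^\sharp$. Proposition 2 and (3) give $d_n\le4$ and $e_D\ge c\sqrt K$. ∎

### Proof of Theorem 2

*Upper bound.* Fix $\varepsilon>d_n$. For $\tau=T/H$, consider the map $F^\tau$ with output $\tau^{-1}\int_0^\tau q\circ F^t\,dt$. Its trajectories are the cell averages $y_x^H$ of $y_x$. Regard sequences as step functions, which multiplies all norms by $\sqrt\tau$. Cell averaging is an orthogonal projection in $L^2[0,T]$, so it does not increase the width, and $y_x^H\to y_x$ as $H\to\infty$.

Theorem 1(1) with $M=2$ gives polynomials $b_H$ of degree at most $D$ and elements $f_x^H\in E_{b_H}$ such that
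$$\|y_x^H-f_x^H\|_{L^2[0,T]}\le C\sqrt n\,\varepsilon .$$
Let $p_H(\xi)$ be $b_H(1+\tau\xi)$, scaled to have unit coefficient norm. Along a subsequence, $p_H\to p\ne0$. The roots of $p_H$ have real part at most $(\mathrm e^{1/H}-1)/\tau$, so those of $p$ have real part at most $1/T$.

Fix $x$. Along a further subsequence, $f_x^H$ converges weakly in $L^2[0,T]$ to some $f_x$. Test the identity $p_H\big((S^\tau-\mathrm{Id})/\tau\big)f_x^H=0$ against functions in $C_c^\infty(0,T)$ and pass to the limit. This gives $p(d/dt)f_x=0$ in distributions, so $f_x\in E_p$. Weak lower semicontinuity gives $\|y_x-f_x\|\le C\sqrt n\,\varepsilon$. The polynomial $p$ does not depend on $x$, so (3) and $\varepsilon\downarrow d_n$ give the bound.

*Lower bound.* Use Proposition 2 in continuous time with $m=1$, $K=n$, $R=1200\lceil D/n\rceil$ and $T=4R^K$. The shifts of $y$ then have $d_n\le4$ and $e_D\ge c\sqrt n$. Other horizons follow by rescaling time in $y$.

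Replace $y$ by a function in $C_c^\infty(0,\infty)$ within $L^2$-distance $\eta$. Shifts are contractions, so $d_n$ and $e_D$ change by at most $\eta$. Define $q(\mathrm e^{-t})=y(t)$ and $q(0)=0$. Then $q\in C^\infty[0,1]$, and the output trajectories of $\dot x=-x$ are exactly the shifts of $y$. Taking $\eta$ small completes the proof. ∎
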